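# Commitment and Felicity in Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** When commitment is worth nothing to Sender, why is that, and what does he communicate? We study finite Sender-Receiver games with payoffs drawn independently and uniformly from $[0,1]$, as the number of actions $|A|$ grows. One explanation is felicity: cheap talk already gives Sender his ideal payoff. Felicity accounts for almost all environments where commitment has no value if there are at least $30|A|\ln|A|$ states. It accounts for almost none if the number of states is between two and $(2-\varepsilon)|A|\ln|A|$. For a fixed number $d\ge2$ of states, we identify the condition that replaces felicity. We show that, conditional on commitment having no value, the partition Sender communicates is asymptotically uniform over all partitions of the states. The share of such environments is asymptotic to $\mathrm{Bell}(d)\big(\frac{d+1}{\ln|A|}\big)^{d(d-1)}$. The largest share, over all priors and all state spaces with at least two states, is asymptotic to $18/(\ln|A|)^2$. This settles an order-of-limits question of Kamenica and Lin.

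*Keywords:* Bayesian persuasion; cheap talk; random games; random polytopes

*JEL Codes:* D80, D83

## 1 Introduction

Sometimes Sender has no use for commitment. He may be able to get everything he wants just by asking. He may be so opposed to Receiver that silence is his best policy. Or he may be somewhere in between, and content with a partial disclosure. In this paper we ask which of these cases is typical. Among the environments where commitment has no value, why does it have none, and what gets communicated?

Kamenica and Lin (2025) make this question tractable. They prove that, generically, commitment has no value exactly when a partitional experiment is optimal. Almost every such environment therefore comes with a partition of the states. They also give an answer in one limit. Call an environment *felicitous* if cheap talk yields Sender's ideal payoff. With $n$ actions fixed and the number of states $d$ going to infinity, felicity is essentially the only reason for commitment to have no value, and the share of such environments tends to $n^{-n}$.

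We keep their model, in which shares are computed by Lebesgue measure on payoffs in $[0,1]$. We let $n$ grow, and we assume $d\ge2$ throughout.

When $d$ is fixed, the answer is different (Theorem 1). Nearly every action that Receiver would ever take is suited to a single state. Commitment has no value essentially when some partition gives Sender, in each state, at least as much as every action suited to that state. Conditional on this event, *all partitions are asymptotically equally likely*. Full revelation is as likely as silence, and as likely as any other way of grouping the states. This holds for every prior. It leads to a closed form for the share of environments where commitment has no value:
$$
(1+o(1))\;\mathrm{Bell}(d)\left(\frac{d+1}{\ln n}\right)^{d(d-1)},
$$
where the Bell number $\mathrm{Bell}(d)$ counts the partitions of a $d$-element set.

We then ask how many states it takes for felicity to become the explanation. The threshold has order $n\ln n$ (Theorem 2). Conditional on commitment having no value, the probability of felicity tends to zero if $d\le(2-\varepsilon)n\ln n$. It tends to one if $d\ge30\,n\ln n$.

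Finally, Kamenica and Lin ask whether commitment is almost always valuable when $n$ goes to infinity before $d$, or jointly with it. It is. Whatever the state space and the prior, the share of environments where commitment has no value is at most $(18+o(1))/(\ln n)^2$, and two states attain this bound (Theorem 3).

### Illustrative example

A defendant is guilty or innocent, and a judge chooses one of $n$ sentences. In each state, the judge's and the prosecutor's payoffs from each sentence are independent uniform draws. The share of felicitous environments is $(2n-1)/n^3$.

Most sentences are irrelevant, because no belief makes the judge choose them. On average only about $\frac23\ln n$ are ever chosen. Nearly all of those are chosen only when she is almost sure of guilt, or only when she is almost sure of innocence. There are about $\frac13\ln n$ of each kind.

Suppose the prosecutor reveals the state. He could instead leave a trace of doubt, and so obtain another sentence of the same kind. Full revelation is thus optimal, roughly speaking, when in each state the sentence it produces is his favorite of that kind. This has probability about $(3/\ln n)^2$.

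Now suppose he stays silent. The judge chooses the same sentence in both states. Silence is optimal, roughly speaking, when this sentence beats those of the first kind under guilt and those of the second kind under innocence. The probability is again about $(3/\ln n)^2$.

So commitment has no value in a share of about $18/(\ln n)^2$ of environments, split evenly between full revelation and silence. Almost none of these environments is felicitous.

### Related literature

We compare cheap talk (Crawford and Sobel 1982) with Bayesian persuasion (Kamenica and Gentzkow 2011). The closest paper is Kamenica and Lin (2025). We use their equivalence theorem, their notion of felicity, and their symmetry argument for the probability that Receiver obeys. Their error bound for large $d$ is $n(1-n^{-2})^d$, which falls below the share $n^{-n}$ only when $d$ has order $n^3\ln n$. Theorem 2 finds the correct order.

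Lipnowski and Ravid (2020) and Corrao and Dai (2023) study the value of commitment when Sender's preferences are state-independent. Hancart (2025) gives a general sufficient condition for it to be zero. Our test for optimality (Lemma 1) is a finite instance of the price approach of Dworczak and Martini (2019) and Dworczak and Kolotilin (2024).

Pei and Takahashi (2019) and Alon, Rudov, and Yariv (2021) count rationalizable and undominated actions in random normal-form games. The latter also describe games conditional on a rare property, dominance solvability, which is the kind of exercise we carry out for communication.

Receiver's undominated actions are vertices of a random polytope. We take the expected number of vertices from Affentranger and Wieacker (1991) and Bárány and Buchta (1993). Our lower-tail bound uses ideas from that literature: local dependence, as in Bárány and Reitzner (2010), and logarithmic coordinates at a corner, as in Calka and Yukich (2017).

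## 2 Set-up and definitions

#### Preferences and shares

There are finite sets of actions $A$ and states $\Omega$, with $n=|A|$ and $d=|\Omega|\ge2$. The common prior $\mu_0$ is interior. An *environment* is a pair of utility functions $u_S,u_R:A\times\Omega\to[0,1]$ for Sender (he) and Receiver (she).

We write $\Pr$ for Lebesgue measure on the set of environments. Under $\Pr$, the $2nd$ payoffs are independent and uniform, and a *share* is a probability. All limits are taken as $n\to\infty$, and the prior may vary arbitrarily with $n$.

#### Cheap talk, persuasion, and value of commitment

The message set $M$ is finite, with $|M|>\max\{n,d\}$. A profile consists of strategies $\sigma:\Omega\to\Delta M$ and $\rho:M\to\Delta A$.

The *persuasion payoff* is Sender's highest expected payoff over profiles in which Receiver best responds. The *cheap-talk payoff* is his highest expected payoff over profiles in which both players best respond. Let $\mathrm{NV}$ be the event that the two are equal, so that *commitment has no value*.

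#### Outcomes and partitions

An *outcome* is a map $f:\Omega\to A$. Its *partition* consists of the non-empty sets $f^{-1}(a)$. It is *obedient* if each $a\in f(\Omega)$ is a best response for Receiver to the belief $\mu_0(\cdot\mid f^{-1}(a))$. It is *optimal* if it is obedient and gives Sender the persuasion payoff.

Almost surely, $\mathrm{NV}$ holds if and only if there is an optimal outcome. That outcome is unique, and every cheap-talk equilibrium that attains the persuasion payoff induces it (Lemma 1). We call its partition the *communicated partition*.

#### Felicity and local felicity

An environment is *felicitous* if the cheap-talk payoff equals $\sum_\omega\mu_0(\omega)\max_a u_S(a,\omega)$. Denote this event by $\mathrm F$. Clearly $\mathrm F\subseteq\mathrm{NV}$.

An action is *undominated* if it is a best response for Receiver to some belief. An undominated action $a$ is a *contender in $\omega$* if $\omega$ maximizes $u_R(a,\cdot)$.

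An environment is *locally felicitous* if there is an obedient outcome $f$ such that
$$
u_S(f(\omega),\omega)\ge u_S(a,\omega)\quad\text{for every state $\omega$ and every contender $a$ in $\omega$.}
$$
Denote this event by $\mathrm{LF}$. Felicity asks that $f(\omega)$ beat all $n$ actions, while local felicity asks only that it beat the contenders in $\omega$. Their expected number turns out to be asymptotic to
$$
N_d=\left(\frac{\ln n}{d+1}\right)^{d-1}.
$$

## 3 What is communicated when states are few?

In this section the state space is fixed. We write $\triangle$ for symmetric difference.

**Theorem 1.** *Fix $d\ge2$. As $n\to\infty$, uniformly over interior priors:*

*(i) Commitment having no value and local felicity asymptotically coincide:* $\Pr(\mathrm{NV}\,\triangle\,\mathrm{LF})=o(\Pr(\mathrm{NV}))$.

*(ii)* $\displaystyle \Pr(\mathrm{NV})=(1+o(1))\,\mathrm{Bell}(d)\left(\frac{d+1}{\ln n}\right)^{d(d-1)}$.

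*(iii) Conditional on $\mathrm{NV}$, the communicated partition converges in distribution to a uniformly random partition of $\Omega$. Jointly, for the optimal outcome $f$, the scaled shortfalls $N_d\,(1-u_S(f(\omega),\omega))$, $\omega\in\Omega$, converge to standard exponential variables, independent of each other and of the partition.*

We give the intuition here and the proofs in the Appendix. Fix a partition. Receiver's preferences determine the action $f(\omega)$ taken in each state. Sender's payoffs $u_S(f(\omega),\omega)$ are then $d$ independent uniform draws. This is so whether the partition has one cell or $d$ cells, and it is the source of the uniformity in part (iii).

The outcome $f$ is optimal unless Sender can gain by occasionally inducing some other belief. In principle there is a continuum of such deviations, each involving several states. But all except a vanishing fraction of the undominated actions are chosen only at beliefs very close to certainty. The deviations therefore separate into $d$ contests, one per state.

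In state $\omega$, the action $f(\omega)$ must beat about $N_d$ contenders, which it does with probability about $1/N_d$. The contests use different payoffs, so each partition is optimal with probability about $N_d^{-d}$.

The main difficulty is that we condition on a rare event. Commitment might have no value mostly in the unusual environments where Receiver has few undominated actions. Proposition 1 in the Appendix shows that those environments are too rare to matter.

## 4 How many states does felicity need?

We now let the state space grow with the action set.

**Theorem 2.** *Let $n\to\infty$, and let $d\ge2$ and the interior prior vary with $n$.*

*(i) If $d\le(2-\varepsilon)\,n\ln n$ for some fixed $\varepsilon>0$, then $\Pr(\mathrm F\mid\mathrm{NV})\to0$ and $n^n\Pr(\mathrm{NV})\to\infty$.*

*(ii) If $d\ge30\,n\ln n$, then $\Pr(\mathrm F\mid\mathrm{NV})\to1$ and $n^n\Pr(\mathrm{NV})\to1$.*

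Both parts turn on unused actions. For part (i), start from a felicitous environment in which some action is never Sender's ideal. Make that action slightly better than his ideal in one state, while keeping it a little worse in the others. Felicity typically fails. Commitment still has no value, because Receiver takes the action only at beliefs that put enough weight on the other states.

Each unused action thus generates a family of non-felicitous environments where commitment has no value. Below $2n\ln n$ states, felicitous environments have many unused actions on average. When the number of states also grows, these families outweigh felicity itself. When it stays bounded, Theorem 1 applies.

For part (ii), consider an unused action $a$. It is Sender's ideal in about $d/n$ states. He can reveal that the state is one of those in which $a$ is also good for Receiver. She then takes $a$, unless an event of probability exponentially small in $d/n$ occurs. Once $d/n$ is a large multiple of $\ln n$, this cost dominates the polynomial gain from having one fewer recommendation to be obeyed.

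## 5 Application to grading

Kamenica and Lin interpret Sender as a school, states as types of students, and actions as job placements. A partitional experiment is then a fair grading scheme. Generically, the school has no use for commitment exactly when a fair scheme is optimal.

Theorem 1 describes such schools when there are few types and many placements. One might expect a school with no credibility problem to separate all types, or else to pool them all. In fact neither is favored over any other grouping. With three types, the school uses one, two, or three distinct grades with limiting probabilities $\frac15$, $\frac35$, and $\frac15$. These numbers do not depend on how common each type is.

## 6 How often is commitment valuable when actions are many?

Theorem 1 is not uniform in $d$, so by itself it says nothing about joint limits. The next result covers them.

**Theorem 3.** *Fix $r\ge2$. As $n\to\infty$,*
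$$
\sup_{d\ge r,\ \mu_0}\Pr(\mathrm{NV})\le(e+o(1))\,\mathrm{Bell}(r)\left(\frac{r+1}{\ln n}\right)^{r(r-1)}.
$$
*Moreover,*
$$
\sup_{d\ge2,\ \mu_0}\Pr(\mathrm{NV})=\frac{18+o(1)}{(\ln n)^2}.
$$

In particular, the share of environments where commitment is valuable tends to one as $n\to\infty$, however the number of states $d\ge2$ and the prior vary.

To see why, note that an optimal outcome gives Sender his favorite among the actions it uses. The expected number of obedient outcomes of this kind that use $k$ actions is at most $1/k!$, for any state space. Each must also survive deviations confined to $r$ given states, which it does with probability at most about $(k/N_r)^r$. Summing over $k$ gives the bound, by Dobiński's formula $\sum_k k^r/k!=e\,\mathrm{Bell}(r)$.

We close with three comments.

First, the limit in Theorem 3 depends on the measure over payoffs. Fix $d$, and suppose instead that Receiver's payoffs are independent with $\Pr(u_R>t)=1/t$ for $t\ge1$. Consider the event that, in each state $\omega$, one action $a_\omega$ pays more than $dn$, all others pay at most $n$, and the $a_\omega$ are distinct. Its probability tends to $(ed)^{-d}$. On this event, Receiver only ever takes the actions $a_\omega$. With probability $d^{-d}$, Sender's favorite among them in every state $\omega$ is $a_\omega$, and then full revelation is both optimal and an equilibrium. So commitment has no value with probability at least $(ed^2)^{-d}-o(1)$.

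Second, Theorem 1 is an expansion in $\ln n$. It should not be read as a numerical approximation for small action sets.

Third, Theorem 2 determines the order of the threshold but not its constant. We also leave open the distribution of the communicated partition when $d$ grows but stays below the threshold.

## A Appendix

### A.1 Notation and terminology

We work with losses. Let $x_a(\omega)=1-u_S(a,\omega)$ and $y_a(\omega)=1-u_R(a,\omega)$. The vectors $x_a$ and $y_a$ are independent and uniform on $[0,1]^d$. Inequalities between vectors hold coordinatewise. For an outcome $f$, let $v_f(\omega)=x_{f(\omega)}(\omega)$.

We discard the null set on which Sender has a tie in some state, or Receiver has a tie at some belief $\mu_0(\cdot\mid E)$ with $\emptyset\ne E\subseteq\Omega$. By symmetry, her best responses to disjoint sets $E$ are independent and uniform on $A$. Hence
$$
\Pr(f\text{ is obedient})=n^{-|f(\Omega)|}\quad\text{for each fixed outcome } f. \tag{1}
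$$

We use two results from the literature.

**Fact 1** (Kamenica and Lin 2025, Theorem 1). *For any interior prior and almost every environment, commitment has no value if and only if the persuasion payoff is attained by a profile in which Receiver best responds and $\sigma$ is deterministic.*

**Fact 2** (Affentranger and Wieacker 1991; Bárány and Buchta 1993). *For fixed $d\ge2$, the convex hull of $n$ independent uniform points in $[0,1]^d$ has $(1+o(1))\,2^d\,d\,N_d$ vertices in expectation.*

Fact 2 is often stated in terms of volume. For a polytope of unit volume with $T$ flags, the expected volume outside the hull is asymptotic to $T(\ln n)^{d-1}/\big(n(d+1)^{d-1}(d-1)!\big)$. The cube has $T=2^d d!$. The expected number of vertices is $n$ times the expected volume missed by $n-1$ points (Efron 1965).

### A.2 Optimal outcomes

**Lemma 1.** *Almost surely, the following hold.*

*(a) $\mathrm{NV}$ holds if and only if there is an optimal outcome. In that case the optimal outcome is unique, and it is induced by every profile in which Receiver best responds and Sender gets the persuasion payoff.*

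*(b) An obedient outcome $f$ is optimal if and only if*
$$
\mu\cdot(x_a-v_f)\ge0\quad\text{whenever $a$ is a best response to the belief $\mu$.}\tag{2}
$$

*(c) If $f$ is optimal, then $x_a\ge v_f$ for every $a\in f(\Omega)$.*

*Proof.* (a) Receiver's best responses to a deterministic $\sigma$ are unique on path. Merging messages that lead to the same action therefore yields an obedient outcome. Conversely, an obedient outcome is implemented by recommending $f(\omega)$. So the equivalence is Fact 1.

The state-action distributions of profiles in which Receiver best responds form a polytope that does not depend on $x$. Two distinct vertices give Sender the same payoff only on a null set. So the maximizing distribution is almost surely unique.

(b) Suppose (2) holds. Averaging it over the beliefs and actions of any profile in which Receiver best responds shows that Sender's expected loss is at least $\mu_0\cdot v_f$. Thus $f$ is optimal.

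Suppose (2) fails at $(\mu,a)$. In state $\omega$, let Sender send a new message with probability $\delta\mu(\omega)/\mu_0(\omega)$, and otherwise recommend $f(\omega)$. The new message induces $\mu$ and $a$. For small $\delta>0$, the old recommendations remain best responses, since they were unique best responses. Sender's loss changes by $\delta\,\mu\cdot(x_a-v_f)<0$.

(c) Let $\mu=\mu_0(\cdot\mid f^{-1}(a))$, so that $\mu\cdot(x_a-v_f)=0$. Action $a$ remains a best response when $\mu$ is mixed with a small point mass on any state $\omega$. Applying (2) to the mixture gives $x_a(\omega)\ge v_f(\omega)$. ∎

For non-empty $B\subseteq A$, let $f_B(\omega)$ be Sender's favorite action in $B$ in state $\omega$. Let $E_B$ be the event that $f_B$ is optimal and has range $B$. By Lemma 1, $\mathrm{NV}$ is almost surely the disjoint union of the events $E_B$. Since $f_B$ depends only on $(x_b)_{b\in B}$, (1) gives
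$$
\Pr(E_B)\le n^{-|B|}. \tag{3}
$$

The environment is felicitous if and only if $f_A$ is obedient. Let $J=n-|f_A(\Omega)|$ be the number of actions that are never ideal for Sender. Then
$$
\Pr(\mathrm F)=\sum_f n^{-d-|f(\Omega)|}=n^{-n}\,\mathbb E\,n^{J}\ \ge\ n^{-n}. \tag{4}
$$

### A.3 Key Proposition

In this subsection $d\ge2$ is fixed, and implicit constants depend only on $d$. Put
$$
\ell=\ln n,\qquad L=(\ln\ell)^2,\qquad \eta=\ell^{-d},\qquad N=N_d .
$$
Note that $\eta N\to0$. Call a sequence *negligible* if it is $o(\ell^{-t})$ for every $t$. For constants $c,C>0$, the sequence $\ell^Ce^{-cL}$ is negligible.

Let $K_\omega$ be the set of contenders in $\omega$. Almost surely these sets partition the undominated actions. Let $K^*_\omega$ consist of those $a\in K_\omega$ that are best responses only to beliefs with $\mu(\omega)\ge1-\eta$. Let $Q=\bigcup_\omega(K_\omega\setminus K^*_\omega)$. None of these sets depends on $x$ or on the prior.

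**Proposition 1.** *For each $\omega$:*

*(a) $\mathbb E|K_\omega|=(1+o(1))N$.*

*(b) $\mathbb E|Q|=o(N)$.*

*(c) For every $\varepsilon>0$, $\Pr\big(|K^*_\omega|<(1-\varepsilon)N\big)$ is negligible.*

*Proof.* Let $U$ be the number of undominated actions. We call the vectors $y_a$ the *sample points*.

*Step 1: the mean.* For each of the $2^d$ closed orthants, count the sample points that minimize, over the sample, some non-zero linear functional in that orthant. By reflection symmetry, each count is distributed as $U$. Almost surely, the points counted at least once are exactly the vertices of the hull.

Suppose a vertex is counted for two orthants. The functionals that it minimizes form a convex cone. This cone contains no line, because the hull has non-empty interior. So the vertex minimizes a non-zero functional with some zero coordinate. Deleting that coordinate, it becomes (almost surely) a vertex of the hull of a uniform sample in $[0,1]^{d-1}$.

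The expected number of such points is $O(\ell^{d-2})$. This follows from Fact 2 if $d\ge3$, and is trivial if $d=2$. Thus $2^d\,\mathbb EU=(1+o(1))2^d dN$. Symmetry across states gives (a).

*Step 2: a good event.* Let $\pi(z)=\prod_\omega z(\omega)$. For uniform $z$, the variable $\pi(z)$ has density $(\ln(1/s))^{d-1}/(d-1)!$ on $(0,1)$. Consequently, for $t\ge2$,
$$
\Pr(\pi(z)\le 1/t)\le e\,\mathbb E\,e^{-t\pi(z)}=O\big((\ln t)^{d-1}/t\big). \tag{5}
$$

If $a$ is undominated, the box $\prod_\omega[0,y_a(\omega))$ contains no sample point. Given $y_a$ and $y_b$, the probability that $a$ and $b$ are both undominated is therefore at most
$$
\big(1-\max\{\pi(y_a),\pi(y_b)\}\big)^{n-2}\le e^{-(n-2)(\pi(y_a)+\pi(y_b))/2}.
$$
By (5), $\mathbb EU^2=O(\ell^{2d-2})$.

Let $\Gamma$ be the event that both of the following hold:

- every sample point has $\pi(y_a)\ge e^{-L}/n$;
- every box $\prod_\omega[0,z(\omega))\subseteq[0,1]^d$ of volume at least $L/n$ contains a sample point.

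By (5), the first condition fails with probability $O(\ell^{d-1}e^{-L})$. For the second, round the sides of the box down to powers of two. This yields one of $O(\ell^d)$ boxes of volume at least $2^{-d}L/n$. Each is empty with probability at most $\exp(-2^{-d}L)$.

So $\Pr(\Gamma^c)$ is negligible. By Cauchy–Schwarz,
$$
\mathbb E[U\mathbf 1_{\Gamma^c}]=o(1). \tag{6}
$$

*Step 3: caps.* For a belief $\mu$ and $y\in(0,1]^d$, define
$$
C(\mu,y)=\{z\in[0,1]^d:\mu\cdot z<\mu\cdot y\},\qquad 
\beta(\omega)=\min\Big\{1,\frac{\mu\cdot y}{\mu(\omega)}\Big\},
$$
with $\beta(\omega)=1$ if $\mu(\omega)=0$. Action $a$ is a best response to $\mu$ if and only if the cap $C(\mu,y_a)$ contains no sample point. We have $y\le\beta$ and
$$
\prod_\omega[0,\beta(\omega)/d)\ \subseteq\ C(\mu,y)\ \subseteq\ \prod_\omega[0,\beta(\omega)].
$$

Put $\Lambda=d^dL$, $R=\Lambda e^L$, and
$$
\Sigma=\{z\in(0,1]^d: e^{-L}/n\le\pi(z)\le\Lambda/n\}.
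$$
Call the pair $(\mu,y)$ *tight* if $\pi(\beta)\le\Lambda/n$. The first inclusion above implies:
$$
\text{on $\Gamma$, if $a$ is a best response to $\mu$, then $(\mu,y_a)$ is tight and $y_a\in\Sigma$.}\tag{7}
$$

Suppose $(\mu,y)$ is tight, $z\in\Sigma$, and $z\le\beta$. The ratios $\beta(\omega)/z(\omega)$ are at least one, and their product is at most $R$. So $z\le\beta\le Rz$. Applying this to $y$ and to points of the cap, we find that if $y\in\Sigma$ and $(\mu,y)$ is tight, then
$$
\beta\le Ry,\qquad\text{and}\qquad y/R\le z\le Ry\ \text{ for all } z\in\Sigma\cap C(\mu,y). \tag{8}
$$

*Step 4: most contenders need near-certainty.* Say that $y$ *points to* $\omega$ if $y(\omega')\ge(dR/\eta)\,y(\omega)$ for all $\omega'\ne\omega$.

Suppose $\Gamma$ holds, $a$ is a best response to $\mu$, and $y_a$ points to $\omega$. By (7) and (8), $\beta(\omega)\le Ry_a(\omega)<1$. Hence $\mu\cdot y_a=\mu(\omega)\beta(\omega)\le Ry_a(\omega)$. For $\omega'\neq\omega$, this gives
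$$
\mu(\omega')\le\frac{\mu\cdot y_a}{y_a(\omega')}\le\frac\eta d .
$$
So on $\Gamma$, an undominated action whose loss vector points to $\omega$ belongs to $K^*_\omega$.

Let $X$ be the number of sample points in $\Sigma$ that point to no state. On $\Gamma$ we have $|Q|\le X$. To bound $\mathbb EX$, use the coordinates $s(\omega)=-\ln z(\omega)$. On $\Sigma$:

- the expected number of sample points per unit of volume is $n\pi(z)\le\Lambda$;
- each coordinate lies in $[0,2\ell]$ for large $n$;
- the sum of the coordinates lies in an interval of length $\ln R=O(L)$.

If $z$ points to no state, two of its coordinates $s(\omega)$ differ by at most $\ln(dR/\eta)=O(L)$. The region of such points has volume $O(\ell^{d-2}L^2)$. Therefore
$$
\mathbb EX=O(\ell^{d-2}L^3)=o(N). \tag{9}
$$
Together with (6), this proves (b).

*Step 5: a local count.* Fix $\omega$. For a finite set $Y\subseteq\Sigma$, say that $y\in Y$ *counts* if it points to $\omega$ and there is a belief $\mu$ such that $(\mu,y)$ is tight and $C(\mu,y)\cap Y=\emptyset$. Let $T(Y)$ be the number of points that count.

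Now let $Y$ be the set of sample points in $\Sigma$. On $\Gamma$, any sample point in the cap of a tight pair lies in $\Sigma$. With (7), this shows that on $\Gamma$, $T(Y)$ is exactly the number of undominated actions whose loss vectors point to $\omega$. Thus
$$
|K_\omega|-X\le T(Y)\le|K^*_\omega|\quad\text{on }\Gamma. \tag{10}
$$
By (a), (6), and (9), $\mathbb E\,T(Y)\ge(1-o(1))N$.

Let $Y'$ be a Poisson process on $\Sigma$ with intensity $n$. By (5), the volume $p$ of $\Sigma$ is $O(\ell^d/n)$. The binomial law with parameters $(n,p)$ and the Poisson law with mean $np$ are within $np^2$ in total variation (Le Cam 1960). Given their cardinalities, $Y$ and $Y'$ both consist of independent uniform points in $\Sigma$. So we can couple them with $\Pr(Y\ne Y')=O(\ell^{2d}/n)$.

Since $T(Y)\le|Y|$ and $\mathbb E|Y|^2=O(\ell^{2d})$, Cauchy–Schwarz gives $\mathbb E\,T(Y')\ge(1-o(1))N$.

*Step 6: the lower tail.* In the coordinates $s$, tile space by cubes of side $\ln R$, indexed by $i\in\mathbb Z^d$. The set $\Sigma$ meets $O(\ell^{d-1})$ of them. Let $\xi_i$ be the number of points of $Y'$ in cube $i$ that count.

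By (8), $\xi_i$ depends only on the points of $Y'$ in cube $i$ and its neighbors. So within each of the $3^d$ residue classes of indices modulo 3, the variables $\xi_i$ are independent. Each $\xi_i$ is at most a Poisson variable with mean at most $\Lambda(\ln R)^d=O(L^{d+1})$. Hence
$$
\sum_i\mathbb E\xi_i^2=O(\ell^{d-1}L^{2d+2}).
$$

For independent non-negative variables, the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and Chernoff's method give the standard bound
$$
\Pr\Big(\sum\xi_i\le\sum\mathbb E\xi_i-t\Big)\le\exp\Big(-\frac{t^2}{2\sum\mathbb E\xi_i^2}\Big).
$$
Apply it to each class with $t=\varepsilon N/(2\cdot3^d)$. For large $n$ and some $c>0$ depending on $d$ and $\varepsilon$,
$$
\Pr\big(T(Y')<(1-\varepsilon)N\big)\le3^d\exp\big(-c\,\ell^{d-1}/L^{2d+2}\big).
$$
This is negligible, as are $\Pr(Y\ne Y')$ and $\Pr(\Gamma^c)$. Now (10) gives (c). ∎

We record one consequence of (2). Suppose $f$ is optimal and $a\in K^*_\omega$. Then $a$ is a best response to some $\mu$ with $\mu(\omega)\ge1-\eta\ge\frac12$. Since $0\le\mu\cdot(x_a-v_f)\le\mu(\omega)(x_a(\omega)-v_f(\omega))+\eta$, we get
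$$
x_a(\omega)\ge v_f(\omega)-2\eta. \tag{11}
$$

### A.4 Proof of Theorem 1

Fix a partition $\mathcal P$ of $\Omega$. Let $f$ assign to each cell Receiver's best response to that cell, and write $v=v_f$. The outcome $f$ depends only on $y$.

Let $D$ be the event that distinct cells receive distinct actions. Then $\Pr(D^c)\le d^2/n$. On $D$, the outcome $f$ is the only obedient outcome with partition $\mathcal P$. Off $D$, there is none.

Let $H_\omega=K_\omega\cup Q\cup f(\Omega)$. By Proposition 1, $\mathbb E|H_\omega|=(1+o(1))N$. Define four events:

- $V$: $D$ holds and $f$ is optimal.
- $V^0$: $D$ holds, and $x_a(\omega)\ge v(\omega)$ for all $\omega$ and all $a\in K_\omega$.
- $V^+$: $x_a(\omega)\ge v(\omega)-2\eta$ for all $\omega$ and all $a\in K^*_\omega$.
- $V^-$: $D$ holds, and $x_a(\omega)\ge v(\omega)+2\eta$ for all $\omega$ and all $a\in H_\omega\setminus\{f(\omega)\}$.

As $\mathcal P$ varies, the events $V$ partition $\mathrm{NV}$, and the union of the events $V^0$ is $\mathrm{LF}$. We claim that
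$$
V^-\subseteq V\cap V^0,\qquad V\cup V^0\subseteq V^+. \tag{12}
$$

The inclusions for $V^0$ are immediate, and $V\subseteq V^+$ is (11). To see that $V^-\subseteq V$, assume $V^-$ and let $a$ be a best response to $\mu$. If $a\in Q\cup f(\Omega)$, then $x_a\ge v$. Otherwise $a\in K^*_\omega\setminus f(\Omega)$ for some $\omega$, and
$$
\mu\cdot(x_a-v)\ge(1-\eta)2\eta-\eta\ge0.
$$
So (2) holds and $f$ is optimal.

Fix numbers $t_\omega\ge0$. Put $\tau_\omega=t_\omega/N$, and let $W$ be the event that $v(\omega)\ge\tau_\omega$ for all $\omega$. Given $y$, the conditions on $x$ that define $V^\pm\cap W$ are independent across states, and each $v(\omega)$ is uniform.

*Upper bound.* Let $h=|K^*_\omega\setminus\{f(\omega)\}|$. Given $y$, the condition for $V^+\cap W$ in state $\omega$ has probability
$$
\int_{\tau_\omega}^1\big(1-(s-2\eta)_+\big)^h\,ds\le2\eta+\frac{(1-\tau_\omega)^{h+1}}{h+1}.
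$$
By Proposition 1(c), $h+1\ge(1-\varepsilon)N$ in every state, outside an event of negligible probability. Since $\varepsilon$ is arbitrary and $\eta N\to0$,
$$
\Pr(V^+\cap W)\le\big(e^{-\sum_\omega t_\omega}+o(1)\big)N^{-d}.
$$

*Lower bound.* Given $y$, the condition for $V^-\cap W$ in state $\omega$ has probability at least
$$
\int_{\tau_\omega}^{1-2\eta}(1-s-2\eta)^{|H_\omega|-1}\,ds=\frac{(1-\tau_\omega-2\eta)^{|H_\omega|}}{|H_\omega|}.
$$
The product of these expressions is a log-convex function of $(|H_\omega|)_\omega$. By Jensen's inequality,
$$
\Pr(V^-\cap W)\ge\prod_\omega\frac{(1-\tau_\omega-2\eta)^{\mathbb E|H_\omega|}}{\mathbb E|H_\omega|}-\frac{d^2}{n}
=\big(e^{-\sum_\omega t_\omega}+o(1)\big)N^{-d}.
$$

The error terms are uniform in the prior. By (12),
$$
\Pr(V\cap W)=\big(e^{-\sum_\omega t_\omega}+o(1)\big)N^{-d}
$$
for every partition $\mathcal P$. Setting $t=0$ and summing over partitions gives (ii). Dividing by $\Pr(\mathrm{NV})$ then gives (iii). Finally, $\Pr(V\triangle V^0)\le\Pr(V^+)-\Pr(V^-)=o(N^{-d})$, and summing over partitions gives (i). ∎

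### A.5 Proof of Theorem 2

#### A.5.1 Below the threshold

**Lemma 2.** *If $n\ge7$, then for every $d\ge2$ and every interior prior,*
$$
\frac{\Pr(\mathrm{NV})}{\Pr(\mathrm F)}\ge1+\frac1{64}\min\Big\{1,\frac dn\Big\}\,\mathbb E[J\mid\mathrm F].
$$

*Proof.* Fix an outcome $f$ that uses $k$ actions. Write $v=v_f$ and $\lambda=1/(4d)$. For $a\notin f(\Omega)$ and $\omega_0\in\Omega$, let
$$
g=y_a(\omega_0)-\min_b y_b(\omega_0)\in[0,1].
$$
Let $G(a,\omega_0)$ be the event that:

- in each $\omega\ne\omega_0$, Sender's ideal action is $f(\omega)$, and $x_a(\omega)\ge v(\omega)+\lambda$;
- in $\omega_0$, his ideal action is $a$, his second choice is $f(\omega_0)$, and $x_a(\omega_0)\ge v(\omega_0)-\lambda g$.

These events and the event $\{f_A=f\}$ are pairwise disjoint, because they specify different maps $f_A$.

Suppose $f$ is obedient and $G(a,\omega_0)$ holds. Every $b\ne a$ has $x_b\ge v$. If $a$ is a best response to $\mu$, comparing it with Receiver's ideal action in $\omega_0$ shows that $\mu(\omega_0)g\le1-\mu(\omega_0)$. Hence
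$$
\mu\cdot(x_a-v)\ge\lambda(1-\mu(\omega_0))-\lambda g\,\mu(\omega_0)\ge0.
$$
By Lemma 1(b), $f$ is optimal.

Next we bound the probability of $G(a,\omega_0)$ given $y$. Each state $\omega\ne\omega_0$ contributes a factor
$$
\int_0^1(1-s)^{n-2}(1-s-\lambda)_+\,ds\ge\frac1n-\frac\lambda{n-1}\ge\frac{1-2\lambda}n .
$$
The gap between the two smallest of $n$ uniform variables is independent of their labels, and it exceeds $t$ with probability $(1-t)^n$. So $\omega_0$ contributes
$$
\frac{1-(1-\lambda g)^n}{n(n-1)}\ge\frac{g\,(1-e^{-n\lambda})}{n^2}\ge\frac{g}{8n^2}\min\Big\{1,\frac nd\Big\},
$$
where the first inequality uses concavity in $g$. Since $(1-2\lambda)^{d-1}\ge\frac12$,
$$
\Pr(G(a,\omega_0)\mid y)\ge\frac{n^{-d}\,g}{16\max\{n,d\}}.
$$

We claim that $\mathbb E[g\mid f\text{ obedient}]\ge\frac14$. Only the cell containing $\omega_0$ matters for this expectation. The sum $\sum_c\big(y_c(\omega_0)-\min_b y_b(\omega_0)\big)$ is symmetric in the actions. Conditioning on which action is the best response to that cell therefore leaves its mean unchanged, at $n(\frac12-\frac1{n+1})\ge\frac n2-1$. The term $c=f(\omega_0)$ is at most one, and the other $n-1$ terms are conditionally exchangeable. So each of them has conditional mean at least $(\frac n2-2)/(n-1)\ge\frac14$.

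There are $(n-k)d$ pairs $(a,\omega_0)$. Using (1),
$$
\Pr(f\text{ is optimal})\ge n^{-d-k}\Big(1+\frac{n-k}{64}\min\Big\{1,\frac dn\Big\}\Big).
$$
Now sum over $f$, using the uniqueness of the optimal outcome and (4). ∎

*Proof of part (i).* Let $Z=\mathbb E\,n^J=n^n\Pr(\mathrm F)$. The binomial expansion of $n^J=(1+(n-1))^J$ shows that, for each fixed $i$,
$$
Z\ge(n-1)^i\,\mathbb E\binom Ji=(n-1)^i\binom ni\Big(1-\frac in\Big)^d\ge n^{\varepsilon i-o(1)}.
$$
The last step uses $d\le(2-\varepsilon)n\ln n$. Since $i$ is arbitrary, $\ln Z/\ln n\to\infty$. In particular, $n^n\Pr(\mathrm{NV})\ge Z\to\infty$.

We have $\Pr(\mathrm F\mid J)=n^{J-n}$, so $\mathbb E[n^{-J}\mid\mathrm F]=1/Z$. Jensen's inequality then gives
$$
\mathbb E[J\mid\mathrm F]\ge\frac{\ln Z}{\ln n}\to\infty. \tag{13}
$$

To show that $\Pr(\mathrm F\mid\mathrm{NV})\to0$, we may pass to subsequences and treat three cases.

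- If $d>n/2$, combine Lemma 2 with (13).
- If $d\to\infty$ and $d\le n/2$, then $J\ge n/2$. Lemma 2 gives $\Pr(\mathrm{NV})/\Pr(\mathrm F)\ge d/128\to\infty$.
- If $d$ is constant, note that at most $n^k$ outcomes share a given partition with $k$ cells. By (4), $\Pr(\mathrm F)\le\mathrm{Bell}(d)\,n^{-d}$. This is $o(\Pr(\mathrm{NV}))$ by Theorem 1(ii). ∎

#### A.5.2 Above the threshold

**Lemma 3.** *For all $n,d\ge2$ and every interior prior,*
$$
\sum_{B\ne A}\Pr(E_B)\le n^{-n}\Big(\exp\big(e^2n^4e^{-d/(7n)}\big)-1\Big).
$$

*Proof.* Fix a non-empty $B$ that omits $j\ge1$ actions. For $a\notin B$, let
$$
S_a=\{\omega: f_A(\omega)=a,\ y_a(\omega)\le\tfrac14\}.
$$
On $E_B$, each $a\notin B$ has a *rival* $b(a)\ne a$ with
$$
\sum_{\omega\in S_a}\big(y_a(\omega)-y_{b(a)}(\omega)\big)\ge0. \tag{14}
$$
This is trivial if $S_a$ is empty. If $S_a$ is non-empty and there were no rival, $a$ would be a best response to the uniform belief on $S_a$. But $x_a<v_{f_B}$ on $S_a$, so this would contradict (2).

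Fix one of the at most $n^j$ possible maps $b(\cdot)$. Condition on an $x$ for which $f_B$ has range $B$. For each state $\omega$ whose ideal action $a=f_A(\omega)$ is not in $B$, put
$$
w_\omega=\exp\Big(4\big(y_a(\omega)-y_{b(a)}(\omega)\big)\mathbf 1\{y_a(\omega)\le\tfrac14\}\Big).
$$
These variables are independent, with mean
$$
\gamma=\frac34+\frac{(e-1)(1-e^{-4})}{16}<\frac67 .
$$
If (14) holds for all $a\notin B$, then $\prod_\omega w_\omega\ge1$. By Markov's inequality, this has probability at most $\gamma^I$, where $I$ is the number of states with $f_A(\omega)\notin B$.

Let $B'$ be the set of actions in $B$ that are not rivals, and let $s=|B'|\ge n-2j$. Obedience of $f_B$ requires each $c\in B'$ to be Receiver's best action within $B'$ on the cell $f_B^{-1}(c)$. This event depends only on $(y_c)_{c\in B'}$, so it is independent of the $w_\omega$. Its probability is $s^{-s}$, read as one if $s=0$. Since $(n/s)^s\le e^{n-s}$,
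$$
s^{-s}\le n^{-n}(en)^{n-s}\le n^{-n}(en)^{2j}.
$$

Summing over the maps $b(\cdot)$ gives $\Pr(E_B\mid x)\le n^{-n}n^j(en)^{2j}\gamma^I$. The variable $I$ is binomial with parameters $(d,j/n)$, so $\mathbb E\gamma^I\le e^{-jd/(7n)}$. At most $n^j/j!$ sets $B$ omit $j$ actions. Therefore
$$
\sum_{B\ne A}\Pr(E_B)\le n^{-n}\sum_{j\ge1}\frac{\big(e^2n^4e^{-d/(7n)}\big)^j}{j!},
$$
which is the stated bound. ∎

*Proof of part (ii).* If $d\ge30\,n\ln n$, then $n^4e^{-d/(7n)}\le n^{-2/7}$. By Lemma 3, $\Pr(\mathrm{NV}\setminus E_A)=o(n^{-n})$. We also have $E_A\subseteq\mathrm F\subseteq\mathrm{NV}$, with $\Pr(E_A)\le n^{-n}\le\Pr(\mathrm F)$ by (3) and (4). Both claims follow. ∎

### A.6 Proof of Theorem 3

Let $d\ge r$, and choose a set $\Omega'$ of $r$ states. Apply Section A.3 to Receiver's payoffs on $\Omega'$, with $r$ in place of $d$. This defines sets $K^*_\omega$ for $\omega\in\Omega'$, with $N=N_r$ and $\eta=\ell^{-r}$. A belief on $\Omega'$ is also a belief on $\Omega$, so (11) holds for these sets.

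Fix $\varepsilon\in(0,\frac12)$. Let $\Gamma'$ be the event that $|K^*_\omega|\ge(1-\varepsilon)N$ for all $\omega\in\Omega'$. By Proposition 1(c), its complement has negligible probability. That probability does not depend on $d$ or on the prior.

Consider a set $B$ with $|B|=k\le\varepsilon N$. Write $v=v_{f_B}$ and $h=(1-2\varepsilon)N$. Condition on $y$ and on $(x_b)_{b\in B}$. This determines whether $\Gamma'$ holds, and whether $f_B$ is obedient with range $B$.

On $\Gamma'$, each $K^*_\omega$ contains at least $h$ actions outside $B$. Sender's losses from those actions are still independent and uniform. So, on $\Gamma'$, the conditional probability that all the inequalities (11) hold is at most
$$
\prod_{\omega\in\Omega'}\big(1-(v(\omega)-2\eta)_+\big)^h .
$$

This bound does not involve $y$. Given $(x_b)_{b\in B}$, the probability that $f_B$ is obedient with range $B$ is at most $n^{-k}$, by (1). The variables $v(\omega)$ are independent minima of $k$ uniform variables, so each has density at most $k$. It follows that
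$$
\Pr(E_B\cap\Gamma')\le n^{-k}k^r\Big(2\eta+\frac1h\Big)^r .
$$

There are at most $n^k/k!$ sets of size $k$. For $k>\varepsilon N$ we use (3) instead. Altogether,
$$
\Pr(\mathrm{NV})\le\Big(2\eta+\frac1{(1-2\varepsilon)N}\Big)^r\sum_{k\ge1}\frac{k^r}{k!}+\sum_{k>\varepsilon N}\frac1{k!}+\Pr\big((\Gamma')^c\big).
$$
The right side does not depend on $d$ or on the prior. Its last two terms are negligible, and its first sum equals $e\,\mathrm{Bell}(r)$. Since $\eta N\to0$ and $\varepsilon$ is arbitrary, the first statement of the theorem follows.

Taking $r=3$ shows that $\Pr(\mathrm{NV})=O((\ln n)^{-6})$, uniformly over $d\ge3$ and all interior priors. For $d=2$, Theorem 1(ii) gives $\Pr(\mathrm{NV})=(2+o(1))(3/\ln n)^2$, uniformly over interior priors. This proves the second statement. ∎
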